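\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\den}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\leP}{\preceq_{\mathbb{P}}}
\newcommand{\leD}{\preceq_{\mathbf{D}}}
\newcommand{\leU}{\preceq_{\mathbf{U}}}

\title{Memory Resets for Proving Positional Determinacy\\ of Pareto Fronts of Finite Open Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open parity game is a finite parity game with entrances and exits. Its Pareto front at an entrance collects the best guarantees that Player $\exists$ can secure from there. Watanabe (CALCO 2025) proved that the front does not change when both players are restricted to positional strategies. That proof translates the open game into a family of ordinary parity games and appeals to their positional determinacy.

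We give a short direct proof of the same theorem. A strategy is made positional one node at a time: on each visit to the node, the player replaces the actual past by one fixed, worst past. The same argument serves both players, and no determinacy theorem is used.
\end{abstract}

\section{Introduction}

\emph{Open parity games}, due to Watanabe, Eberhart, Asada and Hasuo~\cite{WEAH21}, are finite components from which larger parity games are assembled. A play in a component may be won or lost there, or it may leave through an exit, in which case one records the exit and the largest priority seen. Outcomes at different exits are incomparable, so Player $\exists$ need not have a best strategy. Watanabe~\cite{Wat25} therefore summarises a component by its \emph{Pareto fronts}. The main theorem of that paper, \cite[Thm.~28]{Wat25}, is their \emph{positional determinacy}: the fronts stay the same if neither player may use memory.

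The proof in~\cite{Wat25} treats the players separately. For Player $\exists$, it builds an ordinary parity game for each \emph{query}, by wiring exits back to the entrance. It then orders the queries, defines duals of priorities and of queries, and matches minimal winning queries with points of the front~\cite[Def.~31--Prop.~39]{Wat25}. The positional strategies come from the positional determinacy of parity games~\cite{EJ91,Mos91}. For Player $\forall$, it uses the classical theorem again, together with a cycle-removal argument~\cite[Lem.~29]{Wat25}.

We replace all of this, including the appeal to the classical theorem, by one operation on strategies. Suppose that a strategy of Player $\exists$ has no losing play and makes different choices at a node $v$. Take a history that follows the strategy and reaches $v$ with the worst possible priority. Extend it by odd cycles at $v$ for as long as the strategy allows. This must stop, since no play is losing. From now on, let the player pretend at every visit to $v$ that the resulting history is what has happened. Then every cycle at $v$ is even, and the real past is never worse than the pretended one. So the player loses nothing, and she now makes only one choice at $v$.

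\smallskip\noindent\emph{Contributions:}
\begin{itemize}
\item we show by this \emph{reset construction} that, from a fixed entrance of a finite open parity game, every strategy of either player is dominated by a positional one (Prop.~\ref{prop:reset});
\item we apply this fact once for each player to obtain \cite[Thm.~28]{Wat25} in full (Thm.~\ref{thm:main}).
\end{itemize}
The proof is contained in \S\ref{sec:proof} and relies on no outside result.

\subsection{Related Work}

The theorem, and the notion of Pareto front that it concerns, are due to Watanabe~\cite{Wat25}, whose proof is the only earlier one we know. The \emph{sub-priority order} is standard~\cite{BDHK06,FIK13}. Its compatibility with maxima is taken in~\cite{Wat25} from Tsukada and Ong~\cite{TO14}; we include the short proof.

Copying a strategy from an \emph{extremal occurrence} of each node is the idea behind the signature proofs of positional determinacy; see Emerson and Jutla~\cite{EJ91}, and Gr\"adel and Walukiewicz~\cite{GW06} for a formulation on strategy trees. These proofs handle all nodes at once, using tuples of ordinals. We handle one node at a time, so we need no signatures, but we do need a finite graph.

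Induction on nodes or edges, with plays \emph{cut at their visits to one node}, is also an established technique. Versions of it appear in the work of Ehrenfeucht and Mycielski~\cite{EM79}, Bj\"orklund et al.~\cite{BSV04}, Gimbert and Zielonka~\cite{GZ05}, Kopczy\'nski~\cite{Kop06}, and Haddad~\cite{Had18}. Particularly close to our choice of history is an argument of Colcombet et al.~\cite{CJLS17} for perfect half space games, which selects one copy of a vertex by examining the paths that return to that vertex. We do not claim these techniques as new. Our observation is that a single history can be both free of odd returns and worst for the priority seen so far, and that this takes care of all exits simultaneously.

General \emph{criteria for positionality} are given by Gimbert and Zielonka~\cite{GZ05}, Bouyer et al.~\cite{BCRV24}, Casares and Ohlmann~\cite{CO24}, and Newman and Plummer~\cite{NP26}, who also report a similar independent result of Colcombet and Idir. The properties in our Lem.~\ref{lem:paths} resemble conditions from this literature, such as monotony and progress-consistency. One could approach the theorem by encoding each point of the front as an objective and checking such a criterion. The construction of positional strategies would then be left to the proof of the criterion.

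\section{Formal Problem Statement}\label{sec:defs}

We recall the setting of~\cite{Wat25}. The set of \emph{priorities} is $\mathbb{P}=\{0,\dots,M\}$, where $M\geq 2$ is even.

\subsection{Open Parity Games}

\begin{definition}[open parity game~\cite{WEAH21,Wat25}]
An \emph{open parity game (oPG)} $\A$ consists of a finite directed graph $(V,E)$ in which every node has a successor, a partition $V=V_\exists\uplus V_\forall$, a labelling $\Omega\colon E\to\mathbb{P}$, and disjoint sets $I,O\subseteq V_\exists$ of \emph{entrances} and \emph{exits}. The only edge leaving an exit is a self-loop of priority $0$.
\end{definition}

In~\cite{Wat25}, entrances and exits are also ordered and oriented. These data serve only to compose games, and we omit them. From now on we fix an oPG $\A$ and an entrance $i$.

We write paths as sequences of edges, and allow an empty path at each node. A \emph{history} is a finite path from $i$, and a \emph{play} is an infinite one. A \emph{cycle at $v$} is a non-empty finite path from $v$ to $v$; it may repeat nodes. For a path $u$, let $\Omega(u)$ be the largest priority on $u$, or $0$ if $u$ is empty. A cycle $c$ is \emph{even} or \emph{odd} according to the parity of $\Omega(c)$.

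A \emph{strategy} $\sigma$ of a player assigns, to each history ending at a node of that player, an edge leaving that node. It is \emph{positional} if it is given by a choice of one outgoing edge at each of the player's nodes. A \emph{$\sigma$-history} or \emph{$\sigma$-play} is one in which all moves of the player follow $\sigma$. Every $\sigma$-history extends to a $\sigma$-play. An $\exists$-strategy $\sigma$ and a $\forall$-strategy $\tau$ have exactly one play $p_{\sigma,\tau}$ in common, and every $\sigma$-play has this form for some $\tau$. (Strategies in~\cite{Wat25} are also defined on sequences that are not histories, which has no effect on plays from $i$.)

\subsection{Denotations and Pareto Fronts}

\begin{definition}[denotation~\cite{WEAH21,Wat25}]
The \emph{denotation} $\den{p}$ of a play $p$ is $(o,\Omega(p))$ if $p$ reaches an exit $o$. Otherwise it is $\top$ if the largest priority occurring infinitely often in $p$ is even, and $\bot$ if that priority is odd.
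\end{definition}

\begin{definition}[orders~\cite{Wat25}]
The \emph{sub-priority order} is the total order
\[
M-1\leP\dots\leP 3\leP 1\leP 0\leP 2\leP\dots\leP M .
\]
The \emph{domain order} $\leD$ on $\{\bot,\top\}\cup(O\times\mathbb{P})$ has least element $\bot$ and greatest element $\top$, and $(o,m)\leD(o',m')$ iff $o=o'$ and $m\leP m'$. For subsets $T,T'$ of this domain, $T\leU T'$ means that every $d'\in T'$ satisfies $d\leD d'$ for some $d\in T$.
\end{definition}

On antichains, the preorder $\leU$ is a partial order. Indeed, let $T\leU T'\leU T$ and $d\in T$. Then $d''\leD d'\leD d$ for some $d'\in T'$ and $d''\in T$, so $d=d'\in T'$; the other inclusion is symmetric. We write $Z^{\min}$ and $Z^{\max}$ for the sets of minimal and maximal elements of a partially ordered set $Z$.

\begin{definition}[Pareto front~\cite{Wat25}]
The \emph{result} of an $\exists$-strategy $\sigma$ and the \emph{Pareto front} of $\A$ at $i$ are
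\[
R(\sigma)=\{\den{p_{\sigma,\tau}}\mid \tau\text{ a $\forall$-strategy}\}^{\min},
\qquad
\mathcal{S}(\A,i)=\{R(\sigma)\mid\sigma\text{ an $\exists$-strategy}\}^{\max},
\]
where minimality refers to $\leD$ and maximality to $\leU$.
\end{definition}

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Problem Statement:} Show that $\mathcal{S}(\A,i)$ is unchanged when both $\sigma$ and $\tau$ range over positional strategies only.}}
\end{center}

\section{Removing Memory from Strategies}\label{sec:proof}

We state the theorem, record three properties of paths, and then give the reset construction.

\subsection{Positional Determinacy of Pareto Fronts}

\begin{theorem}[positional determinacy {\cite[Thm.~28]{Wat25}}]\label{thm:main}
For every (finite) oPG $\A$ and every entrance $i$,
\[
\mathcal{S}(\A,i)=\Big\{\{\den{p_{\sigma,\tau}}\mid\tau\text{ a positional $\forall$-strategy}\}^{\min}\ \Big|\ \sigma\text{ a positional $\exists$-strategy}\Big\}^{\max}.
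\]
\end{theorem}

The next lemma contains all that we need to know about priorities.

\begin{lemma}[prefixes and cycles]\label{lem:paths}
Let $h,h'$ be histories ending at a node $v$ that is not an exit, and let $c,c_1,c_2,\dots$ be cycles at $v$.
\begin{enumerate}
\item[(a)] If $\Omega(h)\leP\Omega(h')$, then $\den{ht}\leD\den{h't}$ for every infinite path $t$ from $v$.
\item[(b)] If $c$ is even, then $\Omega(h)\leP\Omega(hc)$. If $c$ is odd, then $\Omega(hc)\leP\Omega(h)$.
\item[(c)] The denotation $\den{hc_1c_2\cdots}$ is $\top$ if all $c_j$ are even, and $\bot$ if all $c_j$ are odd.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\in\mathbb{P}$, the map $m\mapsto\max(m,k)$ (the usual maximum of integers) is monotone for $\leP$: it collapses the $\leP$-interval $\{0,\dots,k\}$ to its element $k$ and fixes everything else.

(a) If $t$ reaches an exit, use monotonicity with $k=\Omega(t)$. Otherwise the two denotations are equal.

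(b) We have $0\leP\Omega(c)$ if $c$ is even, and $\Omega(c)\leP 0$ if $c$ is odd. Use monotonicity with $k=\Omega(h)$.

(c) The play keeps returning to $v$, so it reaches no exit. Let $m$ be the largest priority that it sees infinitely often. Infinitely many $c_j$ contain $m$ and only finitely many contain a larger priority, so $m=\Omega(c_j)$ for some $j$.
\end{proof}

\subsection{The Reset Construction}

\begin{definition}[domination]
An $\exists$-strategy $\sigma'$ \emph{dominates} an $\exists$-strategy $\sigma$ if for every $\sigma'$-play $p'$ there is a $\sigma$-play $p$ with $\den{p}\leD\den{p'}$. For $\forall$-strategies the definition is the same, with the inequality reversed.
\end{definition}

Domination is clearly transitive.

\begin{proposition}[reset]\label{prop:reset}
In a (finite) oPG with a fixed entrance, every strategy of either player is dominated by a positional strategy of that player.
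\end{proposition}

\begin{proof}
Let $\sigma$ be an $\exists$-strategy. Say that $\sigma$ \emph{uses} an edge if the edge occurs in some $\sigma$-play. We argue by induction on the number of edges used.

If $\sigma$ uses at most one edge out of each $\exists$-node, then a positional strategy choosing these edges has the same plays. If some $\sigma$-play has denotation $\bot$, then every positional $\exists$-strategy dominates $\sigma$. So assume that no $\sigma$-play has denotation $\bot$, and that $\sigma$ uses at least two edges out of some $v\in V_\exists$. Then $v$ is not an exit. It suffices to find a strategy $\sigma'$ that dominates $\sigma$ and uses fewer edges.

\smallskip\noindent\emph{Choosing a history.}
Among the $\sigma$-histories ending at $v$, let $X$ be the non-empty set of those on which $\Omega$ is $\leP$-least. We claim that some $x\in X$ has the following property:
\begin{equation}\tag{$*$}\label{eq:star}
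\text{every cycle $c$ at $v$ such that $xc$ is a $\sigma$-history is even.}
\end{equation}
Otherwise, every $x\in X$ extends by an odd cycle $c$ to a $\sigma$-history $xc$, which is again in $X$ by Lem.~\ref{lem:paths}(b). Repeating this forever gives a $\sigma$-play whose denotation is $\bot$ by Lem.~\ref{lem:paths}(c), a contradiction. Fix $x\in X$ satisfying~\eqref{eq:star}.

\smallskip\noindent\emph{Resetting to it.}
Let $\sigma'$ agree with $\sigma$ on histories that do not visit $v$. Write any other history ending in $V_\exists$ as $gu$, where $g$ is its longest prefix ending at $v$, and put
\[
\sigma'(gu)=\sigma(xu).
\]
A $\sigma'$-play that avoids $v$ is a $\sigma$-play. Cut any other $\sigma'$-play $p$ at all its visits to $v$:
\[
p=hc_1c_2\cdots\qquad\text{or}\qquad p=hc_1\cdots c_k\,t\quad(k\geq0),
\]
where $h$ ends at the first visit and $t$ starts at the last. By the definition of $\sigma'$, the paths $h$ and $xc_j$ are $\sigma$-histories, and $xt$ is a $\sigma$-play. Hence $\sigma'$ uses only edges that $\sigma$ uses. Out of $v$ it uses only $\sigma(x)$, so it uses fewer edges.

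It remains to check domination for such a play $p$. By~\eqref{eq:star}, all $c_j$ are even. If there are infinitely many, then $\den{p}=\top$ by Lem.~\ref{lem:paths}(c), and this lies above the denotation of any $\sigma$-play. Otherwise, $x\in X$ and Lem.~\ref{lem:paths}(b) give
\[
\Omega(x)\leP\Omega(h)\leP\Omega(hc_1\cdots c_k),
\]
so $\den{xt}\leD\den{p}$ by Lem.~\ref{lem:paths}(a). Thus $\sigma'$ dominates $\sigma$.

\smallskip
For Player $\forall$, exchange $\exists$ with $\forall$, even with odd, and $\top$ with $\bot$, and reverse $\leP$ and $\leD$. The statement of Lem.~\ref{lem:paths} is invariant under this exchange, so the same proof applies.
\end{proof}

The theorem follows by using the proposition once for each player.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
In any partial order, if $Y\subseteq Z$ and every element of $Z$ lies below some element of $Y$, then $Y^{\max}=Z^{\max}$. The dual statement holds for minimal elements.

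If an $\exists$-strategy $\sigma'$ dominates $\sigma$, then $R(\sigma)\leU R(\sigma')$, because the denotation of every $\sigma$-play lies above an element of $R(\sigma)$. So Prop.~\ref{prop:reset} gives
\[
\mathcal{S}(\A,i)=\{R(\sigma)\mid\sigma\text{ a positional $\exists$-strategy}\}^{\max}.
\]
Now fix a positional $\sigma$, and delete the edges out of $\exists$-nodes that $\sigma$ does not choose. The remaining oPG has the same positional $\forall$-strategies as $\A$, and in it each $\forall$-strategy $\tau$ of $\A$ has the single play $p_{\sigma,\tau}$. Prop.~\ref{prop:reset} therefore gives a positional $\tau'$ with $\den{p_{\sigma,\tau'}}\leD\den{p_{\sigma,\tau}}$. Hence
\[
R(\sigma)=\{\den{p_{\sigma,\tau}}\mid\tau\text{ a positional $\forall$-strategy}\}^{\min}.
\]
The two displayed equalities prove the theorem.
\end{proof}

\begin{example}
Neither requirement on the history $x$ can be dropped. In the following two games, the nodes $o,o_1,o_2$ are exits, and only the node $a$ belongs to Player $\forall$.

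First take the edges $i\xrightarrow{2}v$, $v\xrightarrow{1}v$ and $v\xrightarrow{0}o$, and let $\sigma$ follow the loop once and then leave. Both $\sigma$-histories ending at $v$ lie in $X$, but only the longer one satisfies~\eqref{eq:star}. Resetting to it preserves the denotation $(o,2)$, while resetting to the shorter one yields $\bot$.

Next take the edges $i\xrightarrow{0}a$, $a\xrightarrow{0}v$, $a\xrightarrow{2}b\xrightarrow{0}v$, $v\xrightarrow{1}o_1$ and $v\xrightarrow{0}o_2$. Let $\sigma$ move to $o_1$ if $b$ was visited and to $o_2$ otherwise, so that $R(\sigma)=\{(o_1,2),(o_2,0)\}$. Both histories ending at $v$ satisfy~\eqref{eq:star}, but only the one avoiding $b$ lies in $X$. Resetting to it gives the better result $\{(o_2,0)\}$. Resetting to the other allows the denotation $(o_1,1)$, which lies above no element of $R(\sigma)$.
\end{example}

\begin{remark}[games without exits]
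If $O=\emptyset$, Prop.~\ref{prop:reset} says that a player who has a winning strategy from $i$ has a positional one. This part of the classical theorem for finite parity games is thus a consequence of the argument above.
\end{remark}

\section{Conclusion}

The positional determinacy of Pareto fronts of finite open parity games follows from one induction, in which a strategy is reset at a node to a worst history that has no unfavourable return. Queries, their duals and the determinacy of ordinary parity games are not needed for this theorem. The translation of~\cite{Wat25} keeps its algorithmic role: it computes the fronts with standard parity game solvers, a task that we have not addressed.

Open mean-payoff and energy games are proposed in~\cite{Wat25} as a next case. There a prefix is measured by an unbounded sum of weights, so a worst history need not exist. We leave open whether the reset construction can be adapted to them.

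\end{document}
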